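# A SHORT PROOF OF STRONG CONVERGENCE OF A HALPERN-TYPE PROJECTION METHOD FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN UNIFORMLY CONVEX SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholamjiak and Suantai proved strong convergence of a Halpern-type projection method in uniformly convex, uniformly smooth Banach spaces. The method solves a monotone equilibrium problem, under the usual conditions on the bifunction, together with the fixed point problems of countably many closed relatively quasi-nonexpansive mappings. It is assumed that a common solution exists, that the anchor weights tend to zero, and that the resolvent parameters stay away from zero. We give a short proof based on one inequality and on textbook functional analysis, including a proof that the iterates exist. The argument needs only smoothness in place of uniform smoothness.

*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

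*Key words and phrases.* Shrinking projection method; equilibrium problem; relatively quasi-nonexpansive mapping; three-point identity.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space. Halpern's method [7] seeks a fixed point of $T$ by averaging with an anchor $x_1$:
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n.$$
Martinez-Yanes and Xu [11] added a projection step, after which $\alpha_n\to0$ suffices for strong convergence whenever $T$ has a fixed point. Qin, Cho, Kang and Zhou [13] obtained a Banach space version for one closed relatively quasi-nonexpansive mapping. Their method projects onto a decreasing sequence of sets, as in Takahashi, Takeuchi and Kubota [15].

Cholamjiak and Suantai [4, Theorem 3.1] treated countably many mappings together with an equilibrium problem. For a nonempty closed convex subset $C$ of a real Banach space and a bifunction $f:C\times C\to\mathbb R$, that problem asks for a point of
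$$EP(f)=\{p\in C: f(p,z)\ge0\ \text{ for all } z\in C\}.$$
The conditions imposed on $f$ are that, for all $x,y,z\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The proof in [4] has seven steps and quotes seven lemmas, mostly about projections and resolvents. It transfers a chain of residual estimates between the space and its dual, using uniform continuity of the duality mapping and its inverse on bounded sets. Recent work on related methods, such as Uba [17], follows the same plan.

The closest earlier simplification known to us is due to Kimura and Takahashi [10], for families of relatively nonexpansive mappings in spaces whose norm is, among other things, Fréchet differentiable. They first obtain the limit from a theorem on Mosco convergence, and then insert it into the inequalities defining the decreasing sets. For the method of [4], this still leaves the effects of the mapping, the average and the resolvent to be separated.

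**Question.** Can this be done without the theory of the resolvent and without norm estimates in the dual space?

We show that it can. We keep the idea from [10] of testing at the limit, and replace the residual estimates by the single inequality (3.2). Evaluated at a common solution, it shows both that no solution is ever discarded and that the limit is a common fixed point. Evaluated at an arbitrary point, it shows that the limit solves the equilibrium problem. None of the lemmas of [4] is assumed.

## 2. Preliminaries and lemmas

Throughout, $E$ is a real uniformly convex and smooth Banach space, and $C\subset E$ is nonempty, closed and convex. Thus the norm is Gâteaux differentiable away from $0$, and unit vectors with $\|a_n+b_n\|\to2$ satisfy $\|a_n-b_n\|\to0$. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts; see [5, 14].

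- (P1) $E$ is reflexive. Hence a family of bounded closed convex sets with the finite intersection property has a common point.
- (P2) $J$ is a norm-to-weak\* continuous bijection, and $2J$ is the Gâteaux derivative of the strictly convex function $\|\cdot\|^2$.
- (P3) A lower semicontinuous convex function $C\to\mathbb R$ has a continuous affine minorant.

Put
$$\phi(z,y)=\|z\|^2-2\langle z,Jy\rangle+\|y\|^2\ \ge\ (\|z\|-\|y\|)^2 .$$
Then $\phi(z,z)=0$, and by (P2), $\phi$ is continuous in each variable separately. Expanding the definition gives the three-point identity (cf. [3])
$$2\langle z-u,Ju-Jv\rangle=\phi(z,v)-\phi(u,v)-\phi(z,u).\tag{2.1}$$

When $\phi(\cdot,y)$ has a unique minimizer on a set $K$, we denote it by $\Pi_Ky$. This is Alber's generalized projection [1]. It is defined for every nonempty closed convex $K$: existence follows from (P1) applied to sublevel sets, and uniqueness from strict convexity.

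A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is *relatively quasi-nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed.

The first lemma is the classical midpoint argument; compare Kamimura and Takahashi [9]. Write
$$\Delta(v,w)=\|v\|^2+\|w\|^2-\tfrac12\|v+w\|^2\ \ge\ \tfrac12(\|v\|-\|w\|)^2 .$$

**Lemma 2.1.**

(i) *If $w$ minimizes $\phi(\cdot,y)$ on a convex set $K$, then $\Delta(v,w)\le\phi(v,y)-\phi(w,y)$ for all $v\in K$.*

(ii) *If $v_n\to q$, and either $\Delta(v_n,w_n)\to0$ or $\phi(v_n,w_n)\to0$, then $w_n\to q$.*

*Proof.* (i) We have $\Delta(v,w)=\phi(v,y)+\phi(w,y)-2\phi(\frac{v+w}2,y)$ and $\phi(\frac{v+w}2,y)\ge\phi(w,y)$.

(ii) Part (i) with $K=E$ and $y=w$ gives $\Delta\le\phi$, so $\Delta(v_n,w_n)\to0$ in both cases. Hence $\|w_n\|\to\|q\|$, and then $\|v_n+w_n\|\to2\|q\|$. If $q=0$, we are done. Otherwise $\big\|q/\|q\|+w_n/\|w_n\|\big\|\to2$, and uniform convexity gives $w_n\to q$. □

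The second lemma is a form of Minty's argument [12]; compare [2].

**Lemma 2.2.** *Let $f$ satisfy* (A1)–(A4), *let $g:E\to\mathbb R$ be Gâteaux differentiable, and let $u\in C$. If $f(z,u)\le g(z)-g(u)$ for all $z\in C$, then $f(u,z)+\langle z-u,g'(u)\rangle\ge0$ for all $z\in C$.*

*Proof.* For $0<t<1$ and $z_t=u+t(z-u)$,
$$0=f(z_t,z_t)\le tf(z_t,z)+(1-t)f(z_t,u)\le tf(z_t,z)+(1-t)\big(g(z_t)-g(u)\big).$$
Divide by $t$, let $t\downarrow0$, and use (A3). □

The last lemma, which goes back to Blum and Oettli [2], serves only to show that the iterates are defined. We prove it by combining two classical devices: the least-squares form of finite-dimensional separation, and the symmetric double sum of monotone operator theory (cf. [6, 12]).

**Lemma 2.3.** *Let $f$ satisfy* (A1)–(A4), *let $r>0$, and let $y\in E$. Exactly one $u\in C$ satisfies*
$$f(u,z)+\tfrac1r\langle z-u,Ju-Jy\rangle\ge0\qquad\forall z\in C.$$

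*Proof.* Put $g=\phi(\cdot,y)/(2r)$, so that $g'(u)=(Ju-Jy)/r$. The bifunction $G(z,u)=f(z,u)+g(u)-g(z)$ satisfies (A2) and (A4). The sets
$$K_z=\{u\in C:G(z,u)\le0\},\qquad z\in C,$$
are closed and convex. They are bounded by (P3) and the quadratic growth of $g$. By Lemma 2.2, any common point is a solution, so by (P1) it suffices to check the finite intersection property.

Given $z_1,\dots,z_m\in C$, let $v$ minimize the lower semicontinuous function $\sum_j(G(z_j,\cdot)^+)^2$ on their compact convex hull, where $s^+=\max\{s,0\}$. Put $\lambda_j=G(z_j,v)^+$. Comparing $v$ with $(1-t)v+tz_k$ and using convexity of $G(z_j,\cdot)$, we get
$$\sum_j\lambda_j^2\le\sum_j\big((1-t)\lambda_j+tG(z_j,z_k)\big)^2,\qquad 0\le t\le1.$$
Equality holds at $t=0$, so the right derivative there gives $\sum_j\lambda_j^2\le\sum_j\lambda_jG(z_j,z_k)$. Multiply by $\lambda_k$, sum over $k$, and use (A2):
$$\Big(\sum_k\lambda_k\Big)\Big(\sum_j\lambda_j^2\Big)\le\sum_{j,k}\lambda_j\lambda_kG(z_j,z_k)\le0 .$$
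Thus every $\lambda_j$ is zero, that is, $v\in\bigcap_jK_{z_j}$.

If $u$ and $u'$ are solutions, test each at the other and add. By (A2),
$$\phi(u,u')+\phi(u',u)=2\langle u-u',Ju-Ju'\rangle\le0 .$$
Lemma 2.1(ii), applied to constant sequences, gives $u=u'$. □

## 3. Main results

The following is [4, Theorem 3.1], with smoothness in place of uniform smoothness.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and smooth Banach space $E$. Suppose that $f:C\times C\to\mathbb R$ satisfies* (A1)–(A4), *that $T_i:C\to C$ $(i\ge1)$ are closed and relatively quasi-nonexpansive, and that*
$$F:=EP(f)\cap\bigcap_{i\ge1}F(T_i)\ne\emptyset .$$
*Let $\alpha_n\in[0,1]$ with $\alpha_n\to0$, and let $r_n\ge a>0$. Given $x_0\in E$, put $C_1=C$, $x_1=\Pi_Cx_0$ and, for $n\ge1$,*
$$\begin{cases}
y_{n,i}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)JT_ix_n\big),\\[2pt]
u_{n,i}\in C,\quad f(u_{n,i},z)+\frac1{r_n}\langle z-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\ge0\quad\forall z\in C,\\[2pt]
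C_{n+1}=\{z\in C_n:\sup_{i}\phi(z,u_{n,i})\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\[2pt]
x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{cases}\tag{3.1}$$
*Then the iterates and $\Pi_Fx_1$ are well defined, and $x_n\to\Pi_Fx_1$ in norm.*

*Proof.* **Step 1. The basic inequality, and existence of the iterates.**

Suppose that $C_n$ is a closed convex subset of $C$ containing $F$ and $x_n$, as is the case for $n=1$. By (P2) and Lemma 2.3, the points $y_{n,i}$ and $u_{n,i}$ are defined. Put
$$c_{n,i}(z)=\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)-\phi(z,u_{n,i}).$$
The terms $\|z\|^2$ cancel, so $c_{n,i}$ is continuous and affine. Hence
$$C_{n+1}=\{z\in C_n:c_{n,i}(z)\ge0\text{ for all }i\}$$
is closed and convex.

Let $z\in C$ and write $u=u_{n,i}$. Use (A2) and the definition of $u$, and then apply (2.1) with $v=x_1$ and with $v=T_ix_n$:
$$\begin{aligned}
2r_nf(z,u)&\le2\langle z-u,Ju-Jy_{n,i}\rangle\\
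&=\alpha_n\big[\phi(z,x_1)-\phi(u,x_1)\big]+(1-\alpha_n)\big[\phi(z,T_ix_n)-\phi(u,T_ix_n)\big]-\phi(z,u).
\end{aligned}$$
Dropping the term $-\alpha_n\phi(u,x_1)\le0$, we obtain
$$\boxed{\,2r_nf(z,u_{n,i})+(1-\alpha_n)\phi(u_{n,i},T_ix_n)\le c_{n,i}(z)+(1-\alpha_n)\big[\phi(z,T_ix_n)-\phi(z,x_n)\big].}\tag{3.2}$$
For $z=p\in F$, the first term is nonnegative and the bracket is nonpositive. Therefore
$$0\le(1-\alpha_n)\phi(u_{n,i},T_ix_n)\le c_{n,i}(p)\qquad\forall p\in F.\tag{3.3}$$
In particular $F\subset C_{n+1}$. So $x_{n+1}$ is defined, and the induction continues.

**Step 2. The sequence converges to a point $q\in\bigcap_nC_n$.**

The numbers $d_n=\phi(x_n,x_1)=\min_{C_n}\phi(\cdot,x_1)$ are nondecreasing. Since $F\subset C_n$, their limit $d$ satisfies
$$d\le\phi(p,x_1)\qquad\forall p\in F.\tag{3.4}$$
The sets $D_n=\{z\in C_n:\phi(z,x_1)\le d\}$ are decreasing, bounded, closed and convex, and $x_n\in D_n$. By (P1) they have a common point. For any such point $q$, Lemma 2.1(i) gives
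$$\Delta(q,x_n)\le d-d_n\to0 .$$
So $x_n\to q$ by Lemma 2.1(ii). In particular $\bigcap_nD_n=\{q\}$.

**Step 3. The limit is $\Pi_Fx_1$.**

Fix $i$. Since $q\in C_{n+1}$ and $\phi(q,\cdot)$ is continuous,
$$\phi(q,u_{n,i})\le\alpha_n\phi(q,x_1)+(1-\alpha_n)\phi(q,x_n)\to0 .$$
Thus $u_{n,i}\to q$ by Lemma 2.1(ii). It follows that $c_{n,i}(z)\to\phi(z,q)-\phi(z,q)=0$ for every $z\in C$.

Now (3.3), with any $p\in F$, gives $\phi(u_{n,i},T_ix_n)\to0$. So $T_ix_n\to q$ by Lemma 2.1(ii), and $T_iq=q$ because $T_i$ is closed.

Consequently, for each $z\in C$, the right side $\varepsilon_n$ of (3.2) tends to $0$. Since $f(z,u_{n,i})\le|\varepsilon_n|/(2a)$, (A4) gives $f(z,q)\le0$. Lemma 2.2 with $g=0$ shows that $q\in EP(f)$.

As $i$ was arbitrary, $q\in F$. By (3.4) and $\phi(q,x_1)\le d$, the point $q$ minimizes $\phi(\cdot,x_1)$ on $F$, and every minimizer lies in $\bigcap_nD_n=\{q\}$. Hence $q=\Pi_Fx_1$. □

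*Remark 3.2.* Inequality (3.2) refines the computation behind the resolvent inequality of Takahashi and Zembayashi [16]. We keep the bifunction term, allow an arbitrary test point, and split $Jy_{n,i}$ before applying (2.1). The splitting eliminates $y_{n,i}$ from the argument. As a result, no norm convergence in $E^*$ has to be proved, and no continuity of $J^{-1}$ is needed.

Step 2 is a direct proof of the decreasing case of a known convergence theorem for generalized projections [8]. Neither Mosco convergence nor the variational characterization of $\Pi_K$ is used.

*Remark 3.3.* In [4], closedness and convexity of $F$ are obtained beforehand from two quoted lemmas. Here they follow from the theorem. If $x_0$ lies in the closed convex hull of $F$, then $x_0\in C_n$ for all $n$. So $x_n=x_0$ for all $n$, and therefore $x_0\in F$.

*Remark 3.4.* Countability plays no role, and the proof applies to any nonempty family $\{T_i\}$. For a different hybrid method for fixed points, Zhou and Gao [18] had already dispensed with uniform smoothness.

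## 4. Applications

The three applications in [4] follow by the same substitutions as there. In Theorems 4.1 and 4.2, $E$ is uniformly convex and smooth, and $C$, $\{T_i\}$, $\{\alpha_n\}$, $\{r_n\}$ are as in Theorem 3.1.

**Theorem 4.1.** *Let $A:C\to E^*$ be continuous and monotone, and suppose that*
$$F=\Big\{p\in\bigcap_iF(T_i):\langle z-p,Ap\rangle\ge0\ \ \forall z\in C\Big\}$$
*is nonempty. Then the sequence* (3.1) *with $f(x,z)=\langle z-x,Ax\rangle$ converges in norm to $\Pi_Fx_1$.*

*Proof.* Conditions (A1) and (A4) are immediate, monotonicity gives (A2), and continuity gives (A3). Apply Theorem 3.1. □

**Theorem 4.2.** *Let $\psi:C\to\mathbb R$ be convex and lower semicontinuous, and suppose that $F=\operatorname{argmin}_C\psi\cap\bigcap_iF(T_i)$ is nonempty. Then the sequence* (3.1) *with $f(x,z)=\psi(z)-\psi(x)$ converges in norm to $\Pi_Fx_1$.*

*Proof.* Conditions (A1), (A2) and (A4) are immediate, and lower semicontinuity gives (A3). Since $EP(f)=\operatorname{argmin}_C\psi$, Theorem 3.1 applies. □

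*Remark 4.3.* In a Hilbert space, $J$ is the identity, $\phi(x,y)=\|x-y\|^2$, and $\Pi_K$ is the metric projection. Theorem 3.1 then becomes [4, Theorem 4.3], on closed quasi-nonexpansive mappings.
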